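# A Step Search with a Convergence Neighborhood Linear in the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex minimization when function values carry adversarial errors of size $\epsilon_f$, and gradient estimates have relative error $\theta$ with probability $p$ and are arbitrary otherwise. Existing line search analyses guarantee an optimality gap of order $D\sqrt{L\epsilon_f}$ for convex functions and $(L/\mu)\epsilon_f$ for strongly convex functions, even if $\theta=0$. For every fixed $p>0$, we reduce these to $\epsilon_f+\theta D\sqrt{L\epsilon_f}$ and $(1+\theta^2L/\mu)\epsilon_f$. The expected number of oracle calls is polynomial, independent of the dimension, and of the usual line search order at the accuracies covered before. Lower bounds show that neither term can be removed in general.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}\phi(x),$$
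where $\phi$ is smooth and convex, its values are known only up to an error $\epsilon_f$, and its gradient estimates are accurate only with some probability $p=1-\delta$. We ask how small an optimality gap can be reached with polynomially many oracle calls.

Cartis and Scheinberg [5] analyzed a line search with random gradients and exact values. Berahas, Cao and Scheinberg [3] allowed bounded noise in the values by relaxing the Armijo test. Their main theorem bounds the expected stopping time if $\delta<\frac12-\frac{\sqrt\gamma}2$, where $\gamma<1$ bounds the ratio of the noise to the progress of one accurate step. This condition limits the accuracy to order $D\sqrt{L\epsilon_f}$ for convex functions and $(L/\mu)\epsilon_f$ for strongly convex ones. Here $L$ is the Lipschitz constant of the gradient, $D$ bounds the distance to a minimizer, and $\mu$ is the strong convexity constant.

Jin, Scheinberg and Xie [7] proved tail bounds for $p>\frac12+\gamma$. Probabilities below $\frac12$ are treated by Gratton et al. [6] with exact values, and by Scheinberg and Xie [13] with noisy values, in both cases for finding stationary points. Zhang et al. [14] obtain acceleration when gradient errors are bounded, surely or in moments, and value errors shrink with the step size. A recent survey is [4]. The arguments for noisy values in [3, 7, 13] need one accurate step to gain more than the noise. Our aim is to go on when $\gamma$ is far larger than one.

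Neither oracle suffices alone. Function values give accuracy $O(n\epsilon_f)$ in polynomial time [2], and some loss depending on $n$ is unavoidable [10, 12]. If $\delta<\frac12$ and $\theta<\frac13$, a majority filter in the manner of [10] makes the gradients reliable, and fixed steps then need no function values. For $\delta\ge\frac12$ the accurate estimates need not form a majority, and this is the main case of interest here.

**Assumptions.** The following conditions are in force throughout.

**Assumption 1.1 (Smooth convex objective).** The function $\phi$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $\phi^\star$ at a point $x^\star$.

**Assumption 1.2 (Bounded noise).** A function evaluation at $x$ returns a number $f(x)$ with $|f(x)-\phi(x)|\le\epsilon_f$. The error may depend on the whole history.

**Assumption 1.3 (Norm condition).** There are $\theta\in[0,1)$ and $p=1-\delta\in(0,1]$ such that, conditionally on the past, a gradient estimate $g$ at $x$ satisfies
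$$\|g-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|$$
with probability at least $p$. We call such an estimate *true*. The other estimates are arbitrary.

**Summary of Results.** Theorems 4.7 and 4.9 give the following orders, with constants that depend on $p$ and on a bound for $1/(1-\theta)$.

| | convex | strongly convex |
|---|---|---|
| neighborhood in [3], for $\delta,\theta<\frac12$ | $D\sqrt{L\epsilon_f}$ | $(L/\mu)\epsilon_f$ |
| neighborhood here, for $\delta,\theta<1$ | $\epsilon_f+\theta D\sqrt{L\epsilon_f}$ | $(1+\theta^2L/\mu)\epsilon_f$ |
| ratio $\gamma$ at accuracy $\epsilon$ | $LD^2\epsilon_f/\epsilon^2$ | $L\epsilon_f/(\mu\epsilon)$ |

Our bound on the expected number of oracle calls is the leading term of the bound in [3] times $O((1+\gamma)^2\ln^3(2+\gamma))$. In particular, if the gradient is exact one percent of the time, accuracy $O(\epsilon_f)$ is attainable with polynomially many calls, whatever the dimension and conditioning. We know of no earlier result of this kind. The iterates also remain in the neighborhood once they enter it, and a bounded level set replaces the assumption of bounded iterates made in [3].

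The results have three limitations. The method needs $L$, $\theta$, $p$ and either $D$ or $\mu$, unlike that of [3]. It does not address nonconvex functions. Finally, the polynomial bound counts oracle calls, while the arithmetic may be exponential in a power of $(1+\gamma)/p$. A variant in Section 4.3 reaches the same neighborhood in quasi-polynomial total time.

**Organization.** Section 2 states the algorithm, and Section 3 bounds the cost of the stochastic process it generates. Section 4 proves the complexity bounds and the lower bounds. Section 5 lists open questions.

## 2. A Step Search Algorithm with Lifting

Put
$$\bar L=\frac{L}{1-\theta^2},\qquad \eta=\frac p{32},\qquad s=\frac{2\epsilon_f}{\eta}.$$
We treat two cases together.

- In the *convex case*, $\|x-x^\star\|\le D$ whenever $\phi(x)\le\phi(x_0)$, and we set $D(\Delta)=D$.
- In the *strongly convex case*, $\phi$ is $\mu$-strongly convex, and we set $D(\Delta)=\sqrt{2\Delta/\mu}$.

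When the optimality gap is at least $\Delta$, one true gradient step decreases $\phi$ by at least
$$h(\Delta)=\frac{\Delta^2}{2\bar L\,D(\Delta)^2}.$$
The algorithm keeps a guess $\Delta_k$ of the gap and updates it as a line search updates its step size.

> **Algorithm 1: Step Search**
>
> **Inputs:** starting point $x_0$, accuracy $\epsilon>0$. Set $f_0=f(x_0)$ and $\Delta_0=\epsilon$.
>
> For $k=0,1,2,\dots$:
>
> 1. **Plain search, if $h(\Delta_k)\ge8\epsilon_f$.** Draw $\lceil7/p\rceil$ estimates $g$ at $x_k$. Return a point $x_k-g/L$ whose observed value is at most $f_k-\frac34h(\Delta_k)$, if there is one.
> 2. **Lifted search, otherwise.** Call Algorithm 2 with $c=x_k$, $f_c=f_k$ and $R=3sD(\Delta_k)/\Delta_k$.
> 3. **Update.** If a point was returned, the iteration is *successful*: let $x_{k+1}$ be that point, $f_{k+1}$ its observed value, and $\Delta_{k+1}=2\Delta_k$. Otherwise keep $x_k$ and $f_k$, and set $\Delta_{k+1}=\max\{\Delta_k/2,\epsilon\}$.

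The lifted search works with the ball $B$ of radius $R$ about $c$ and the projection $P_B$ onto it. Its parameters are
$$Q=\frac{\bar LR^2}{s},\quad z=\frac Q\eta,\quad \alpha=\frac{\eta}{4\bar L},\quad b=\Big\lceil\frac{2\ln z}{\eta}\Big\rceil,\quad T=\lceil7000\,\eta z^3\ln^2z\rceil .$$
The *height* of an evaluated point $x$ is $H=f(x)-f_c+2s$. The center $c$ has height $2s$, and we seek a point of height at most $s$. An estimate $g$ at a point $x\in B$ of height $H$ defines the *cut*
$$\ell(y)=(1-3\eta)H+g^T(y-x).$$
The cut is *admissible* if $\|g\|^2\le8\bar LH$, and *true* if $g$ is true.

The search keeps a finite list of points $w_i\in B$ with masses $m_i>0$. Let $\pi_i=m_i/\sum_l m_l$. For vectors indexed by the list, write $\langle q,q'\rangle=\sum_i\pi_iq_iq_i'$ and $|q|=\langle q,q\rangle^{1/2}$. A nonzero vector $q\ge0$ defines a trial point and, once the height $H$ of that point has been observed, a merit value:
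$$x(q)=\frac{\sum_i\pi_iq_iw_i}{\langle q,\mathbf 1\rangle}\in B,\qquad \Phi(q,H)=H\,\frac{\langle q,\mathbf 1\rangle}{|q|}.$$

> **Algorithm 2: Lifted Search Subroutine**
>
> **Inputs:** $c$, $f_c$, $R$. *As soon as any evaluation gives a height at most $s$, return that point.*
>
> Start with the single point $c$ of mass 1, $q=s\mathbf 1$ and $H=2s$. Perform the following round $T$ times, then report failure.
>
> 1. **Sample.** Put $x=x(q)$ and $\Phi=\Phi(q,H)$. Draw $g_1,\dots,g_b$ at $x$, with cuts $\ell_1,\dots,\ell_b$. Evaluate each point $x-g_j/L$.
> 2. **Test.** For each admissible cut, put $q^j_i=\max\{\ell_j(w_i),0\}$ and evaluate the height $H_j$ of $x(q^j)$.
> 3. **Reweight.** If $\Phi(q^j,H_j)\ge(1+\eta)\Phi$ for some such $j$, replace $(q,H)$ by $(q^j,H_j)$ and end the round.
> 4. **Branch.** Otherwise, let $J$ index the admissible cuts with $|q^j|\le(1+\eta)\Phi$, and let
> $$U=\big\{i:\ \#\{j\in J:\ell_j(w_i)\le0\}<pb/2\big\}.$$
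> Replace each $w_i$ with $i\in U$ by the $b$ points $P_B(w_i-\alpha g_j)$, each of mass $m_i/(2b)$. Reset $q=s\mathbf 1$ and evaluate the height $H$ of $x(q)$.

Step 3 deliberately moves toward *higher* function values. When it can no longer do so, every retained cut excludes nearly all of the list, measured with the weights $\pi_iq_i^2$. The search can then discard mass without learning which cuts are true. Each comparison pays for the noise only once, so the errors do not accumulate.

Several ingredients are borrowed. Splitting weighted copies of a learner under ambiguous feedback comes from Auer and Long [1], building on Littlestone and Warmuth [9]. The bound on the number of splits is the perceptron argument [11]. Step 3 resembles the generalized power method for convex maximization [8]. The new step is Lemma 4.3, which connects these ideas to noisy function values.

## 3. Analysis of the Stochastic Process

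We follow [3, 5] in isolating the properties of the process that determine its cost. Let $\Gamma_k=\phi(x_k)-\phi^\star$, and assume from now on that $\Gamma_0>\epsilon$. Let $N_\epsilon$ be the first $k$ with $\Gamma_k\le\epsilon$, and let $\mathcal W_\epsilon$ count the calls to both oracles in iterations $k<N_\epsilon$. Write $\Delta_k=2^{j_k}\epsilon$, and let $\mathcal F_k$ be the history before iteration $k$.

**Assumption 3.1.** There are positive sequences $(W_j)$ and $(\rho_j)$, with $W_{j+1}\le W_j\le100W_{j+1}$ and $\rho_j\le\rho_{j+1}$, such that for $k<N_\epsilon$:

(i) iteration $k$ makes at most $W_{j_k}$ oracle calls;

(ii) if it is successful, then $\Gamma_{k+1}\le\Gamma_k-\rho_{j_k}$;

(iii) if $\Delta_k\le\Gamma_k$, it is unsuccessful with probability at most $10^{-3}$, given $\mathcal F_k$.

For $k<N_\epsilon$ define $i_k\ge0$ by $2^{i_k}\epsilon<\Gamma_k\le2^{i_k+1}\epsilon$, and put $i_{N_\epsilon}=0$. By (ii), $i_k$ is nonincreasing. Let $\Theta_k$ be the indicator that iteration $k$ is successful and $j_k\ge i_k$. Set
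$$S(j)=\sum_{t=0}^{j-1}W_t,\qquad V_k=|S(j_k)-S(i_k)|+S(i_k).$$

**Lemma 3.2.** *Under Assumption 3.1, on the event $k<N_\epsilon$,*
$$\mathbb E[V_{k+1}-V_k-2W_{i_k}\Theta_k\mid\mathcal F_k]\le-\tfrac12W_{j_k}.$$

*Proof.* Write $i=i_k$ and $j=j_k$, and let $Y$ be the quantity inside the expectation. Since $|S(j_{k+1})-S(\cdot)|+S(\cdot)$ is nondecreasing, replacing $i_{k+1}$ by $i$ can only increase $V_{k+1}$. There are four cases.

- Success with $j\ge i$ gives $Y\le W_j-2W_i\le-W_j$.
- Success with $j<i$ gives $Y\le-W_j$.
- Failure with $j>i$ gives $Y\le-W_{j-1}\le-W_j$.
- Failure with $j\le i$ gives $Y\le100W_j$.

In the last case $\Delta_k\le\Gamma_k$, so its probability is at most $10^{-3}$. Hence $\mathbb E[Y\mid\mathcal F_k]\le-(1-0.101)W_j$. ∎

**Theorem 3.3.** *Under Assumption 3.1,*
$$\mathbb E[\mathcal W_\epsilon]\le4\sum_{i=0}^{i_0}\Big(1+\frac{2^{i+1}\epsilon}{\rho_i}\Big)W_i .$$

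*Proof.* An iteration with $i_k=i$ and $\Theta_k=1$ starts from a gap of at most $2^{i+1}\epsilon$ and reduces it by at least $\rho_i$. There are therefore at most $2^{i+1}\epsilon/\rho_i$ such iterations. Sum Lemma 3.2 over $k<\min\{K,N_\epsilon\}$ for a fixed $K$. Since $V_k\ge0$ and $V_0=2S(i_0)$,
$$\tfrac12\,\mathbb E\sum_{k<\min\{K,N_\epsilon\}}W_{j_k}\le2S(i_0)+2\sum_{i=0}^{i_0}\frac{2^{i+1}\epsilon}{\rho_i}W_i .$$
Let $K\to\infty$ and use monotone convergence. ∎

## 4. Convergence Analysis of the Step Search

For a true estimate $g$ at $x$, smoothness gives
$$\phi(x-g/L)\le\phi(x)-\frac{\|\nabla\phi(x)\|^2}{2L}+\frac{\|g-\nabla\phi(x)\|^2}{2L}\le\phi(x)-\frac{\|\nabla\phi(x)\|^2}{2\bar L}.\tag{4.1}$$
Call a batch of $b$ estimates *good* if the number $X$ of true ones is at least $pb/2$. Successive conditioning gives $\mathbb E[2^{-X}]\le(1-p/2)^b$. Thus, conditionally on the past,
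$$\mathbb P(\text{the batch is not good})\le2^{pb/2}e^{-pb/2}\le e^{-pb/8}=e^{-4\eta b}.\tag{4.2}$$

### 4.1 The Lifted Search

We analyze one call of Algorithm 2 under the following conditions.

**Assumption 4.1.** We have $|f_c-\phi(c)|\le\epsilon_f$, $Q\ge6$ and $8\theta^2Q\le\eta^2$. There is a point $u\in B$ with $\phi(u)\le\phi(c)-3s$.

Call a run *stalled* if all its batches are good and it returns no point. Every height observed in a stalled run exceeds $s$. We will show that stalled runs do not exist.

**Lemma 4.2.** *Let Assumption 4.1 hold. In a stalled run:*

*(i) every true cut is admissible;*

*(ii) a true cut $\ell$ formed at height $H$ satisfies $\ell(u)\le-s-\eta H$, and for $y\in B$ the value $\ell(y)$ is at most any height observed at $y$;*

*(iii) all heights observed in $B$ are at most $2Qs$, and every admissible cut satisfies $\|g\|\le4Qs/R$ and $\ell\le10Qs$ on $B$.*

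*Proof.* Let $g$ be true at a point $x\in B$ of height $H$. The height of $x-g/L$ exceeds $s$, so (4.1) gives
$$\|\nabla\phi(x)\|^2\le2\bar L(H-s+2\epsilon_f)\le2\bar LH.\tag{4.3}$$
As $\|g\|\le2\|\nabla\phi(x)\|$, part (i) follows.

For $y\in B$, (4.3) and $s<H$ give
$$|(g-\nabla\phi(x))^T(y-x)|\le2R\theta\sqrt{2\bar LH}=\sqrt{8\theta^2QsH}\le\eta H .$$
Also $2\epsilon_f=\eta s\le\eta H$. By convexity,
$$\phi(y)-\epsilon_f-f_c+2s\ge H-2\epsilon_f+\nabla\phi(x)^T(y-x)\ge\ell(y)+\eta H .$$
The left side is at most any height observed at $y$, and is at most $-s$ when $y=u$. This proves (ii).

The first batch is drawn at $c$ with $H=2s$ and contains a true estimate. So (4.3) gives $\|\nabla\phi(c)\|^2\le4\bar Ls$. Every height in $B$ is therefore at most
$$2s+2\epsilon_f+R\|\nabla\phi(c)\|+\tfrac12LR^2\le\big(3+2\sqrt Q+Q/2\big)s\le2Qs .$$
An admissible cut then has $\|g\|\le\sqrt{16\bar LQs}=4Qs/R$, and $\ell\le H+2R\|g\|\le10Qs$ on $B$. ∎

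The next lemma says that a branching round removes a definite share of the mass, and that it splits only points excluded by a true cut.

**Lemma 4.3.** *Let Assumption 4.1 hold. In each branching round of a stalled run:*

*(i) $\sum_{i\in U}\pi_i\ge1/(250Q^2)$;*

*(ii) for every $i\in U$, some true cut of that round has $\ell_j(w_i)>0$.*

*Proof.* First consider any round and any admissible cut $\ell_j$. Let $A_j=\{i:\ell_j(w_i)>0\}$. Since $\ell_j$ is affine and $\ell_j(x(q))=(1-3\eta)H$, the Cauchy–Schwarz inequality gives
$$(1-3\eta)\,\Phi\,|q|=\sum_i\pi_iq_i\ell_j(w_i)\le\langle q\mathbf 1_{A_j},q^j\rangle\le|q\mathbf 1_{A_j}|\,|q^j|.\tag{4.4}$$
In particular $|q^j|\ge(1-3\eta)\Phi>0$. This holds in every run, so $x(q^j)$ is always well defined.

Initially and after each reset, $\Phi=H>s$, and reweighting increases $\Phi$. The current vector $q$ is either $s\mathbf 1$ or some $q^j$ formed on the current list. By the last paragraph and Lemma 4.2(iii), at all times
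$$|q|\ge0.9s,\qquad\max_iq_i\le10Qs.\tag{4.5}$$

Now consider a branching round. For $j\in J$, (4.4) gives
$$|q\mathbf 1_{A_j}|\ge\frac{1-3\eta}{1+\eta}|q|\ge(1-4\eta)|q|,\qquad\text{so}\qquad\sum_{i\notin A_j}\pi_iq_i^2\le8\eta|q|^2 .$$
Each $i\notin U$ lies outside $A_j$ for at least $pb/2$ indices $j\in J$. Summing over $j\in J$, we obtain
$$\frac{pb}2\sum_{i\notin U}\pi_iq_i^2\le8\eta b|q|^2=\frac{pb}4|q|^2 .$$
Hence $\sum_{i\in U}\pi_iq_i^2\ge|q|^2/2$. By (4.5), $\sum_{i\in U}\pi_i\ge0.81/(200Q^2)$, which proves (i).

Let $\ell_j$ be true. By Lemma 4.2 it is admissible, and
$$H_j\ge\ell_j(x(q^j))=\frac{|q^j|^2}{\langle q^j,\mathbf 1\rangle}.$$
Thus $|q^j|\le\Phi(q^j,H_j)<(1+\eta)\Phi$, the last inequality holding because the round did not reweight. So $J$ contains all the true cuts, of which there are at least $pb/2$. If $i\in U$, they cannot all be nonpositive at $w_i$. ∎

**Lemma 4.4.** *If $Q\ge6$, Algorithm 2 makes at most $10^5(z\ln z)^3$ oracle calls. Under Assumption 4.1 it returns a point with probability at least $1-z^{-3}$.*

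*Proof.* Since $Q\ge6$, we have $z\ge192$, $b\le3\eta^{-1}\ln z$, $2b\le z^2$ and $T\le z^5$. A round makes at most $4b$ calls, and $4bT\le10^5(z\ln z)^3$. By (4.2), the probability that some batch is not good is at most $Te^{-4\eta b}\le z^{-3}$. It remains to rule out a stalled run.

In such a run, follow one point of the list, starting with $c$. Whenever the followed point $w$ is split, use Lemma 4.3(ii) to choose a true cut with $\ell_j(w)>0$, and pass to $w^+=P_B(w-\alpha g_j)$. By Lemma 4.2(ii),
$$g_j^T(w-u)=\ell_j(w)-\ell_j(u)>s+\eta H .$$
Using admissibility and $\alpha=\eta/(4\bar L)$, we get
$$\|w^+-u\|^2\le\|w-u\|^2-2\alpha(s+\eta H)+8\alpha^2\bar LH=\|w-u\|^2-\frac{R^2}{2z}.$$
So the followed point is split at most $2z$ times, and its mass is always at least $(2b)^{-2z}$.

Splitting a point halves the mass it contributes. By Lemma 4.3(i), the total mass after $r$ branching rounds is at most $\exp(-r/(500Q^2))$. Comparing the two bounds gives
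$$r\le1000Q^2z\ln(2b)\le2000Q^2z\ln z .$$
We always have $s<\Phi\le H\le2Qs$. Hence there are at most $\ln(2Q)/\ln(1+\eta)\le2\eta^{-1}\ln z$ consecutive reweighting rounds. The total number of rounds is thus at most
$$(r+1)\,3\eta^{-1}\ln z\le6003\,\eta z^3\ln^2z<T .$$
But a stalled run performs $T$ rounds, a contradiction. ∎

### 4.2 Expected Complexity

Let $\gamma=\epsilon_f/h(\epsilon)$. This is our counterpart of the ratio that must be below one in [3].

**Assumption 4.5 (Neighborhood of convergence).** At least one of the following holds:

(a) $\gamma\le\frac18$;

(b) $\epsilon\ge3s$ and $72\,\theta^2\gamma\le\eta^3$.

Case (a) uses only the plain search and is routine. Case (b) is the substantive one: the restriction on $\gamma$ has become a restriction on $\theta^2\gamma$. Define
$$M=\begin{cases}p^{-1}&\text{if (a) holds},\\ p^{-6}(1+\gamma)^2\ln^3\big((2+\gamma)/p\big)&\text{otherwise}.\end{cases}\tag{4.6}$$
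Below, $C$ denotes an absolute constant.

**Lemma 4.6.** *The values $\phi(x_k)$ generated by Algorithm 1 are nonincreasing. Under Assumption 4.5,*
$$\mathbb E[\mathcal W_\epsilon]\le CM\sum_{i=0}^{i_0}\frac{2^i\epsilon}{h(2^i\epsilon)} .$$

*Proof.* Put $h_j=h(2^j\epsilon)$ and $\gamma_j=\epsilon_f/h_j$, so that $\gamma_0=\gamma$ and $\gamma_{j+1}\le\gamma_j\le4\gamma_{j+1}$. A lifted search with $j_k=j$ has $\gamma_j>\frac18$ and
$$Q=\frac{9s}{2h_j}=\frac{9\gamma_j}{\eta}>36,\qquad z=\frac{9\gamma_j}{\eta^2}.\tag{4.7}$$
We verify the three parts of Assumption 3.1.

(i) If (a) holds, all searches are plain, and we take $W_j=16/p$. Otherwise take $W_j=10^5(\zeta_j\ln\zeta_j)^3$ with $\zeta_j=9(1+\gamma_j)/\eta^2\ge9216$. By Lemma 4.4 this bounds the cost of either search. Moreover,
$$1\le W_j/W_{j+1}\le64(1+\ln4/\ln9216)^3<100 .$$

(ii) Take $\rho_j=(h_j+\epsilon_f)/3$. A successful plain search decreases $\phi$ by at least $\frac34h_j-2\epsilon_f\ge h_j/2\ge\rho_j$. A successful lifted search decreases it by at least $s-2\epsilon_f\ge3\epsilon_f\ge\rho_j$. This holds for every $k$, so $\phi(x_k)$ is nonincreasing.

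(iii) Suppose $\Delta_k\le\Gamma_k$, and write $j=j_k$. Then
$$\frac{\|x_k-x^\star\|}{\Gamma_k}\le\frac{D(\Delta_k)}{\Delta_k}.\tag{4.8}$$
In the convex case this follows from monotonicity, and in the strongly convex case from $\|x_k-x^\star\|^2\le2\Gamma_k/\mu$.

Convexity and (4.8) give $\|\nabla\phi(x_k)\|\ge\Delta_k/D(\Delta_k)$. In a plain search, (4.1) then shows that any true estimate yields a value at most $f_k+2\epsilon_f-h_j\le f_k-\frac34h_j$. The search fails with probability at most $e^{-7}<10^{-3}$.

A lifted search occurs only if (a) fails, so (b) holds and $3s\le\Gamma_k$. Set $u=x_k+(3s/\Gamma_k)(x^\star-x_k)$. Then $\phi(u)\le\phi(x_k)-3s$ by convexity, and $u\in B$ by (4.8). By (4.7), $8\theta^2Q\le72\theta^2\gamma/\eta\le\eta^2$. So Assumption 4.1 holds, and Lemma 4.4 bounds the failure probability by $z^{-3}<10^{-3}$.

We can now apply Theorem 3.3. For $i\le i_0$ we have $h_i\le2^i\epsilon$, because $\Gamma_0\le LD^2/2$ in the convex case and $\mu\le L$ in the strongly convex case. Both (a) and (b) then imply $\epsilon_f\le\epsilon$, so $\rho_i\le2^{i+1}\epsilon$. Therefore
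$$\mathbb E[\mathcal W_\epsilon]\le48\sum_{i=0}^{i_0}\frac{2^i\epsilon}{h_i}\cdot\frac{W_i}{1+\gamma_i}.$$
Since $\gamma_i\le\gamma$, we have $W_i/(1+\gamma_i)\le CM$. ∎

#### 4.2.1 Convex Functions

**Theorem 4.7.** *Let Assumptions 1.1–1.3 hold, and let $\|x-x^\star\|\le D$ whenever $\phi(x)\le\phi(x_0)$. Suppose that*
$$\epsilon\ge\min\left\{4D\sqrt{\bar L\epsilon_f},\ \ \frac{192\,\epsilon_f}{p}+\frac{2200\,\theta D\sqrt{\bar L\epsilon_f}}{p^{3/2}}\right\}.$$
*Then Algorithm 1 satisfies $\phi(x_k)-\phi^\star\le\epsilon$ for all $k\ge N_\epsilon$, and*
$$\mathbb E[\mathcal W_\epsilon]\le CM\,\frac{\bar LD^2}{\epsilon},$$
*where $M$ is given by (4.6) with $\gamma=2\bar LD^2\epsilon_f/\epsilon^2$.*

*Proof.* The first bound on $\epsilon$ is Assumption 4.5(a). The second implies (b), since $3s=192\epsilon_f/p$ and $12\cdot32^{3/2}<2200$. The sum in Lemma 4.6 is at most $\sum_{i\ge0}2\bar LD^2/(2^i\epsilon)=4\bar LD^2/\epsilon$. ∎

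**Remark 4.8.** The convex neighborhood condition of [3] implies $\epsilon^2>32LD^2\epsilon_f/(1-2\theta)^2$ with $\theta<\frac12$. All those accuracies fall under case (a), where the cost is $O(\bar LD^2/(p\epsilon))$. At the other extreme, if $\theta=0$ and $p$ is fixed, the theorem reaches $\epsilon=192\epsilon_f/p$ with $O((LD^2/\epsilon)^3)$ calls, up to logarithms.

#### 4.2.2 Strongly Convex Functions

**Theorem 4.9.** *Let Assumptions 1.1–1.3 hold, and let $\phi$ be $\mu$-strongly convex. Suppose that*
$$\epsilon\ge\epsilon_f\cdot\min\left\{\frac{32\bar L}{\mu},\ \ \frac{192}{p}+\frac{10^7\,\theta^2\bar L}{p^3\mu}\right\}.$$
*Then Algorithm 1 satisfies $\phi(x_k)-\phi^\star\le\epsilon$ for all $k\ge N_\epsilon$, and*
$$\mathbb E[\mathcal W_\epsilon]\le CM\,\frac{\bar L}{\mu}\left\lceil\log_2\frac{\phi(x_0)-\phi^\star}{\epsilon}\right\rceil,$$
*where $M$ is given by (4.6) with $\gamma=4\bar L\epsilon_f/(\mu\epsilon)$.*

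*Proof.* Here $h(\Delta)=\mu\Delta/(4\bar L)$. The first bound on $\epsilon$ is Assumption 4.5(a). The second implies (b), since $288\cdot32^3<10^7$. The sum in Lemma 4.6 has $\lceil\log_2(\Gamma_0/\epsilon)\rceil$ terms, each equal to $4\bar L/\mu$. ∎

**Remark 4.10.** For fixed $p$ and $\theta^2\le\mu/\bar L$, the neighborhood is $O(\epsilon_f)$ and does not depend on the condition number.

### 4.3 Arithmetic Cost

The list in Algorithm 2 can become exponentially long. A recursion avoids the list, at the price of more oracle calls.

**Proposition 4.11.** *For $Q\ge6$ there is a search that makes $\exp(O(p^{-1}\ln^2z))$ oracle calls, uses $O(n)$ arithmetic operations per call, and under Assumption 4.1 returns a point of height at most $s$ with probability at least $1-z^{-3}$.*

*Proof.* Put $a_t=(1+p/4)^ts$, $b'=\lceil z^3\rceil$ and $G=4Qs/R$. As before, the whole search returns as soon as it sees a height at most $s$, and it uses the stored height $2s$ at $c$.

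For an affine function $\ell$, define $\mathrm{Test}(\ell,t)$ as follows. Let $B'=\{y\in B:\ell(y)\ge a_t\}$. If $B'$ is empty or $a_t>10Qs$, accept $\ell$. Otherwise start at $x=P_{B'}(c)$ and repeat these steps $b'$ times:

1. Evaluate the height $H$ of $x$. If $H<a_t$, reject $\ell$ and end this test.
2. Draw $b'$ estimates $g_j$ at $x$ and evaluate the points $x-g_j/L$. Run $\mathrm{Test}(\ell_j,t+1)$ on each admissible cut.
3. Let $\bar g$ be the mean of the $g_j$ whose cuts were accepted, or zero if there are none. Move to $P_{B'}(x-5\eta sG^{-2}\bar g)$.

If no rejection occurs, accept $\ell$. The search consists of $\mathrm{Test}(\ell,0)$ for the constant function $\ell\equiv s$.

At most $\eta^{-1}\ln z$ levels $t$ draw batches, so there are at most $\exp(7\eta^{-1}\ln^2z)$ batches. This bounds the number of calls. Projection onto the intersection of a ball and a halfspace costs $O(n)$. By (4.2), some batch fails to be good with probability at most $\exp(7\eta^{-1}\ln^2z-4\eta z^3)\le z^{-3}$.

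Suppose the run is stalled. The proof of Lemma 4.2 applies unchanged, and its part (ii) shows that true cuts are never rejected. We claim that every function tested at level $t$ with $\ell(u)\ge a_t$ is rejected.

For $a_t>10Qs$ the claim is vacuous by Lemma 4.2(iii). Assume it at level $t+1$, and let $\ell(u)\ge a_t$, so that $u\in B'$. Consider a repetition that does not reject $\ell$. Every accepted cut is below $a_{t+1}$ at $u$, and at least a fraction $p/2$ of them are true, hence negative at $u$. Their mean $\bar\ell$ satisfies
$$\bar\ell(u)\le(1-p/2)a_{t+1}\le(1-8\eta)a_t,\qquad\bar\ell(x)\ge(1-3\eta)a_t .$$
Thus $\bar g^T(x-u)\ge5\eta s$ and $\|\bar g\|\le G$. Step 3 decreases $\|x-u\|^2$ by at least $(5\eta s/G)^2>R^2/z^2$. This quantity starts at no more than $R^2$, so the decrease cannot occur $b'$ times. The claim follows.

At level zero the claim produces a height below $s$, which is impossible in a stalled run. ∎

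To use this search in Algorithm 1, retain the numbers $W_j\ge1$ from Lemma 4.6 as weights. The proof of Theorem 3.3 bounds $\mathbb E\sum_{k<N_\epsilon}W_{j_k}$ using only parts (ii) and (iii) of Assumption 3.1. The bounds of Theorems 4.7 and 4.9 therefore hold for $\mathbb E[N_\epsilon]$. Each iteration now costs at most $n\exp\big(O(p^{-1}\ln^2((2+\gamma)/p))\big)$ operations.

### 4.4 Lower Bounds on the Neighborhood

A *method* is now any randomized algorithm that calls the two oracles and outputs a point. An *instance* is a function together with oracles satisfying Assumptions 1.1–1.3, with starting point zero. We begin with the term linear in $\epsilon_f$.

**Proposition 4.12.** *Let $p\le\frac12$, $\theta\in[0,1)$, $\epsilon_f>0$ and $L\ge3\mu$. For every method, however many calls it makes, there is a $\mu$-strongly convex instance on which the output has gap greater than $\epsilon_f/5$ with probability at least $\frac12$.*

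*Proof.* Let $\mu a^2=\epsilon_f$ and $\phi_\pm(y)=\mu y^2\mp\epsilon_f\sin(y/a)$, so that $\phi_\pm''\in[\mu,3\mu]$. For both functions, return the value $\mu y^2$, and return $\phi_+'(y)$ or $\phi_-'(y)$ with equal probability. The output then has the same law on both instances.

Each minimum is at most $(\frac14-\sin\frac12)\epsilon_f<-\epsilon_f/5$, whereas $\phi_++\phi_-\ge0$. So every point has gap greater than $\epsilon_f/5$ for at least one of the two functions. ∎

For the term involving $\theta$ we hide a random direction by concentration of measure, a technique used for value oracles in [10, 12]. An extra block of variables keeps the gradient large enough for the relative error to conceal that direction.

**Theorem 4.13.** *Let $d,K$ be positive integers, $p\le3^{-d}$, $\theta\in(0,1)$ and $\epsilon_f>0$. Consider a method that makes at most $K^d/4-1$ calls.*

*(i) If $L/\mu\ge8K$, there is a $\mu$-strongly convex instance on which, with probability at least $\frac12$, the output has gap greater than $\theta^2L\epsilon_f/(256\,dK\mu)$.*

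*(ii) If $\theta^2LD^2\ge32dK\epsilon_f$, there is an instance in the convex case with constant $D$ on which, with probability at least $\frac12$, the gap exceeds $\theta D\sqrt{L\epsilon_f}/(91\sqrt{dK})$.*

*Proof.* (i) Set
$$G^2=\frac{L\epsilon_f}{8dK},\qquad r=\frac{2G}L,\qquad E=\frac{\theta^2G^2}{4\mu},\qquad\tau=\min\Big\{\frac{\epsilon_f}2,\frac E{10}\Big\}.$$
Let $m=\lceil2(E/\tau)^2\ln(2K^d)\rceil$, and define $a>0$ by $\mu a^2m=E$. Let $\psi(0)=0$, and let $\psi'(t)$ be $Lt/2$ clipped to $[-G,G]$. Draw $\omega\in\{0,2r,\dots,2(K-1)r\}^d$ and $\sigma\in\{\pm1\}^m$ uniformly and independently. On $\mathbb R^d\times\mathbb R^m$ define
$$\phi(x,y)=\sum_{i=1}^d\psi(x_i-\omega_i)+\frac\mu2\|x\|^2+\mu\|y\|^2-\chi(y),\qquad\chi(y)=\mu a^2\sum_{j=1}^m\sigma_j\sin\frac{y_j}a .$$
This function is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

We first define *reference oracles* that do not depend on $(\omega,\sigma)$. The reference value is $\sum_i\psi(x_i)+\frac\mu2\|x\|^2+\mu\|y\|^2$. The reference gradient is $(\mu x+\xi,\,2\mu y)$. Here each $\xi_i$ is drawn independently and uniformly from the three entries $-G$, $G$ and $\psi'(x_i-\hat\omega_i)$, where $\hat\omega_i$ is a grid point nearest to $x_i$. One of these entries always equals $\psi'(x_i-\omega_i)$.

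Call $(x,y)$ *revealing* if $\|x-\omega\|_\infty<r$ or $|\chi(y)|>\tau$. The oracles of the instance answer exactly at revealing points and give the reference answers elsewhere.

These oracles satisfy our assumptions. At a point that is not revealing, the value error is at most $2dKrG+\tau\le\epsilon_f$. Also $|x_i-\omega_i|\ge r$ for some $i$. The corresponding partial derivative is either at least $G$, or at most $-G+2\mu Kr\le-G/2$. So $\|\nabla\phi\|\ge G/2$. With probability at least $3^{-d}$ the first block of the reference gradient is exact, and the error is then
$$\|\nabla\chi(y)\|\le\mu a\sqrt m=\theta G/2\le\theta\|\nabla\phi\| .$$

Run the method against the reference oracles. Its queries and output are independent of $(\omega,\sigma)$. By Hoeffding's inequality, each of these points is revealing with probability at most
$$K^{-d}+2\exp\big(-m\tau^2/(2E^2)\big)\le2K^{-d}.$$
Hence, for some fixed $(\omega,\sigma)$, with probability at least $\frac12$ none of them is revealing. On that event the run on the instance, with the same random choices, coincides with the reference run.

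The output then satisfies $\mu\|y\|^2-\chi(y)\ge-E/10$. At $y=a\sigma/2$ the same expression equals $(\frac14-\sin\frac12)E<-0.229E$. Since $\phi$ is separable, the gap exceeds $E/8=\theta^2L\epsilon_f/(256\,dK\mu)$.

(ii) Apply the construction with $\mu=\theta G/D$, so that $E=\theta GD/4$. The hypothesis gives $E\ge\epsilon_f/2$ and $L/\mu\ge8K$. The initial gap is at most $\epsilon_f/2+E\le2E$. By strong convexity, the initial level set lies within distance $\sqrt{4E/\mu}=D$ of the minimizer. Finally, $E/8=\theta D\sqrt{L\epsilon_f}/(32\sqrt{8dK})$, and $32\sqrt8<91$. ∎

**Remark 4.14.** Fix $\nu\in(0,1)$ and take $K=\lfloor(L/\mu)^\nu/(256d)\rfloor$ in part (i). Reaching accuracy $\theta^2(L/\mu)^{1-\nu}\epsilon_f$ then requires a number of calls of order at least $(L/\mu)^{\nu d}$, and $d$ can be taken arbitrarily large as $p\to0$. So the $\theta$-term of Theorem 4.9 cannot be improved by a power of $L/\mu$ with a dimension-free polynomial complexity whose degree is independent of $p$, as ours is. Part (ii) gives the analogous conclusion for Theorem 4.7.

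## 5. Final Remarks

For convex problems, a single accurate step need not gain more than the noise. With any fixed positive probability of a true gradient, polynomially many oracle calls suffice as long as $\epsilon_f/\epsilon$ and $\theta^2\gamma$ are below constants depending on that probability. The lower bounds account for both restrictions, in the senses of Proposition 4.12 and Remark 4.14.

We have not determined the best powers of $p$ in the neighborhood, or whether the factor $(1+\gamma)^2$ in the complexity is needed. It also remains open whether the same neighborhood can be reached with polynomially many arithmetic operations.
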